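# A $d$-th Root Law for Replication in Multi-Sender Index Coding: Worst-Case Rates for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the single-sender index coding gain survives when the messages are spread over many senders. Each of $K$ messages is stored at no more than $d$ of $N$ senders, each sender stores at most $dK/N$ messages, and the placement is fixed before the side information is known. When $\binom Nd$ divides $K$ and messages are long, the optimal worst-case broadcast rate over side-information graphs of minrank at most $r$ lies between $0.3$ and $9$ times
$$r\cdot\min\{N/d,\ (K/r)^{1/d}\}.$$
The upper bound uses a single placement and explicit vector linear codes. The lower bound holds for every placement and for nonlinear codes. In the same setting, replication $O(\delta^{-1}\log(2K/r))$ gives rate $(1+\delta)r$ for $0<\delta\le1$, whatever the number of senders.

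We also show that hyper-minrank, the optimal binary scalar linear length, does not follow this law. If each sender stores at most $m$ messages, $m\ge\log_2N$ and $r\ge4\log_2(6K)$, then under every placement some graph of minrank at most $r$ has hyper-minrank $\Omega(\min\{rK/m,\ K/\log K\})$.

## I. Introduction

In *index coding*, a sender broadcasts to receivers that each want one message and already know some others. The problem is due to Birk and Kol [1]. Bar-Yossef *et al.* [2] showed that the shortest scalar linear code has length equal to the *minrank* of the side-information graph.

The *multi-sender* problem, in which each sender stores only part of the library, was introduced by Ong, Ho and Lim [3]. Later work produced structural results for two senders [4], inner and outer bounds on the capacity region [5], and rank-minimization formulations [6]. In *embedded* index coding, the senders are the receivers themselves. There, Porter and Wootters [7] showed that distributing a linear code at most doubles its length, and Haviv [8] showed that decoding from a single sender can cost quadratically more.

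Recently, Khalesi and Elia [9] expressed the optimal binary scalar linear length of any multi-sender instance as the *hyper-minrank* of a side-information hypergraph. Its *coupled* hyperedges describe interference that cancels between senders. They propose hyper-minrank as a design target, and they list random placements, vector codes and the joint design of placement and delivery as open directions.

*The cost of distributing a code.* These directions share a quantitative question. Suppose that a single sender could serve the receivers with $r$ linear transmissions. The library is instead spread over $N$ senders, with $d$ copies of each message, and the placement was chosen without knowledge of the side information. How much more than $r$ must be sent?

*Earlier bounds.* It suffices to let the receivers compute a given linear map of rank $r$. Communication-efficient gradient coding [10] does this at rate $rN/d$. If the messages are spread evenly over the $d$-subsets of senders, the coded shuffle of [11], [12] can be read as a one-shot code of rate $r+K/d$. To stay within a constant factor of $r$, the first bound needs $d$ proportional to $N$, and the second needs $d$ proportional to the coding gain $K/r$.

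The same computation is studied as *distributed linearly separable computation*. Wan *et al.* [13], [14] obtain optimality results there, mostly under the cyclic assignment. Zhang *et al.* [15] give bounds for arbitrary assignments. Namboodiri *et al.* [16] optimize the assignment for linear codes without subpacketization. To our knowledge, the order of the cost as a function of the replication $d$ has not been determined.

**Our results.** For large libraries and long messages, we show that the worst-case cost is, up to an absolute constant, the smaller of $N/d$ and the $d$-th root of the coding gain.

The scheme repeats one step. This step replaces $K$ symbols, each held by $d$ senders, with at most $2\sqrt{rK}$ coded symbols, each held by $d/2$ senders. The required output is still a linear map of rank at most $r$ of the new symbols. Thus halving the replication takes the overhead $s=K/r$ to $2\sqrt s$. The factors of $2$ are damped by the later square roots, so they do not accumulate.

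**Summary of main contributions:**

- **The worst-case rate.** When $\binom Nd$ divides $K$, we determine the optimal worst-case rate within a factor of $30$ (Theorem 1). The scheme distributes any single-sender linear code (Theorem 2). The converse covers all codes and all placements with the same replication and storage limits (Theorem 3).
- **The replication needed for the single-sender rate.** In the same setting, for $\delta\le1/12$, $K/r\ge\delta^{-2}$ and $N\ge2d$, replication of order $\delta^{-1}\log(K/r)$ is necessary and sufficient for worst-case rate $(1+\delta)r$ (Corollary 1).
- **Hyper-minrank under replication.** Let each sender store at most $m$ messages, with $m\ge\log N$, and let $4\log(6K)\le r\le m/\log(K+2)$. Then no placement improves the worst-case hyper-minrank by more than a constant factor over a placement with no replication (Theorem 4). As a result, hyper-minrank can exceed the optimal rate by a factor $\Omega(N/\log^3N)$ (Corollary 2).

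*Sources of the techniques.* The halving step is the transpose of the coded caching scheme of Maddah-Ali and Niesen [17], in the version with linear demands [18]. The constant factor for all $d$ comes from applying it recursively to groups of senders. The converse adapts the sampling argument of Katz and Trevisan [19]. The bound on hyper-minrank uses the vector-pair representation of Peeters [20], a count of encoders as in [16], the sparse-basis method of Golovnev, Regev and Weinstein [21], and a pruning step in the spirit of code sparsification [22].

**Paper organization.** Section II gives the model and the main theorem. Section III proves the upper and lower bounds. Section IV treats hyper-minrank and compares the schemes. Section V concludes, and the Appendix gives a small example.

*Notations.* We write $[n]=\{1,\dots,n\}$. Logarithms $\log$ are to base two, $\ln$ is natural, and $\mathbb F$ is a finite field. For a matrix $\mathbf A$, the submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $\mathbf A(\mathcal I,\mathcal J)$. A *word* of length $j$ is an element of $[N]^j$, so its letters may repeat.

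## II. Problem Formulation and the Optimal Worst-Case Rate

There are $K$ messages and $K$ receivers. Receiver $k$ wants $x_k$ and knows the messages indexed by $\mathcal R(k)\subseteq[K]\setminus\{k\}$. The side-information graph $G$ has an arc $k\to k'$ whenever $k'\in\mathcal R(k)$. Its minrank $\operatorname{minrk}_2(G)$ is the least rank of a binary matrix with unit diagonal whose off-diagonal ones are all arcs of $G$.

A *placement* $\mathcal M=(\mathcal M_1,\dots,\mathcal M_N)$ lists the messages stored at each sender. Messages are stored whole and uncoded. The set $\mathcal M(k)=\{n:k\in\mathcal M_n\}$ is assumed nonempty for every $k$.

**Definition 1** (Multi-sender index code). The messages take values in a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. Sender $n$ broadcasts an element of a finite set $\mathcal Y_n$ that depends only on its stored messages. Each receiver must recover its message, without error, from the broadcasts and its side information.

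The rate of sender $n$ is $R_n=\log|\mathcal Y_n|/\log|\Sigma|$, and the rate of the code is $\sum_nR_n$. We write $\beta(G,\mathcal M)$ for the infimum of the rates of all codes. A code is *linear* if $\Sigma=\mathbb F^t$ and all maps are linear, and *scalar linear* if also $t=1$.

The least length of a binary scalar linear code is $\operatorname{minrk}_2(G)$ for one sender [2]. For several senders it is the hyper-minrank [9, Theorem 1], which we denote by $\operatorname{hyper-minrank}(G,\mathcal M)$. We use only this operational description.

**Definition 2** (Admissible and symmetric placements). A placement is *$d$-admissible* if $|\mathcal M(k)|\le d$ for all $k$ and $|\mathcal M_n|\le dK/N$ for all $n$. When $\binom Nd$ divides $K$, the *symmetric placement* $\mathcal M^{\rm sym}$ assigns exactly $K/\binom Nd$ messages to each $d$-subset of senders. It is $d$-admissible.

**Definition 3** (Worst-case rate).
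$$W(\mathcal M,r)=\max\{\beta(G,\mathcal M):\operatorname{minrk}_2(G)\le r\}.$$

**Theorem 1.** *Let $1\le d\le N$, let $\binom Nd$ divide $K$, and let $r\in[K]$. Put $\Phi=r\min\{N/d,(K/r)^{1/d}\}$. Then*
$$0.3\,\Phi\ \le\ \min_{\mathcal M\ d\text{-admissible}}W(\mathcal M,r)\ \le\ W(\mathcal M^{\rm sym},r)\ \le\ 9\,\Phi .$$
*The upper bound is attained by binary linear codes.*

For rates close to $r$, our bounds say more.

**Corollary 1.** *In the setting of Theorem 1, let $s=K/r>1$ and $\delta>0$.*

1. *If $d\ge\lceil18/\delta\rceil\lceil\log s\rceil$, then $W(\mathcal M^{\rm sym},r)\le(1+\delta)r$.*
2. *If $\delta\le1/12$, $N\ge2d$, and some $d$-admissible $\mathcal M$ has $W(\mathcal M,r)\le(1+\delta)r$, then $d\ge\ln(\delta s)/(5\delta)$.*

Both statements are proved in Section III-C.

## III. Upper and Lower Bounds on the Broadcast Rate

### A. Achievability

**Theorem 2.** *Suppose that $d$-subsets $\mathcal T_k\subseteq\mathcal M(k)$, $k\in[K]$, can be chosen so that no subset is chosen more than $b$ times. Let $G$ have a single-sender linear code of rate $r$ over $\mathbb F$, and put $s=b\binom Nd/r$. Then each of the following is an upper bound on the rate of some linear multi-sender code over $\mathbb F$:*

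- *(a) $9rs^{1/d}$, and $4rs^{1/d}$ if $d$ is a power of two;*
- *(b) $r\left(1+\frac9q\,s^{1/\lfloor d/q\rfloor}\right)$, for any $q\in[d]$;*
- *(c) $rN/d$.*

Part (c) is the known bound from [10]. For (a) and (b), we set the receivers aside and ask only that the broadcasts determine the output of the single-sender encoder. The next two definitions let us treat coded symbols as new messages.

**Definition 4** (Task). A *task* consists of a finite vector $\mathbf x$ of variables over $\mathbb F$, a matrix $\mathbf H$ with $\ell\ge1$ rows acting on $\mathbf x$, and a nonempty word for each variable, called its *address*. A variable is *available* at every sender that occurs in its address.

The task is *uniform* if any two words of equal length are the addresses of equally many variables. Its *size at length $j$*, denoted $s_j$, is the number of variables with an address of length $j$, divided by $\ell$.

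**Definition 5** (Reduction). A task $(\mathbf x,\mathbf H)$ *reduces* to a task $(\mathbf x',\mathbf H')$ if, for some $t\ge1$, one can express $\mathbf x'$ as a linear function of $t$ copies $\mathbf x^{(1)},\dots,\mathbf x^{(t)}$ so that:

1. each variable of $\mathbf x'$ depends only on variables available at every sender in its address;
2. $\mathbf H'$ has $t\ell$ rows, and $\mathbf H'\mathbf x'=(\mathbf H\mathbf x^{(1)},\dots,\mathbf H\mathbf x^{(t)})$.

Reductions compose, and the numbers of copies multiply. Suppose that we reach a task whose addresses all have length one and whose size is $s_1$. Each variable can then be broadcast by the sender named in its address. This delivers $\mathbf H\mathbf x$ at a cost of $\ell s_1$ symbols per copy.

The first lemma shortens addresses.

**Lemma 1** (Splitting). *Let $j=j_1+j_2$ with $j_1,j_2\ge1$, and let $g\ge0$ be an integer. A uniform task reduces to a uniform task with no address of length $j$. The reduction adds at most $s_j/(g+1)$ to the size at length $j_1$, adds at most $g$ to the size at length $j_2$, and leaves the remaining sizes unchanged. If $j_1=j_2$, both amounts are added to that size.*

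*Proof.* Let $\mathcal Q=[N]^{j_2}$, and assume first that $g\le|\mathcal Q|$. By uniformity, every word of length $j$ is the address of the same number $b'$ of variables. Write these variables as $x_{\alpha,v}$, where $v\in\mathcal Q$, $\alpha=(u,i)\in[N]^{j_1}\times[b']$, and the address is the concatenation $uv$. Let $\mathbf x_j$ be the vector of these variables, and let $\mathbf H_j$ consist of the corresponding columns of $\mathbf H$.

Take $t=\binom{|\mathcal Q|}g$ copies, indexed by the $g$-subsets $\mathcal A\subseteq\mathcal Q$. For each $\alpha=(u,i)$ and each $(g+1)$-subset $\mathcal B\subseteq\mathcal Q$, create the *exchange variable*
$$y_{\alpha,\mathcal B}=\sum_{v\in\mathcal B}x_{\alpha,v}^{(\mathcal B\setminus\{v\})}\tag{1}$$
with address $u$. Every term of (1) is available at all senders in $u$.

For each $\mathcal A$ and each $v\in\mathcal A$, define two vectors indexed by the pairs $(\alpha,v')$:
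$$
\bar y^{(\mathcal A)}_{\alpha,v'}=\begin{cases}y_{\alpha,\mathcal A\cup\{v'\}},&v'\notin\mathcal A,\\0,&v'\in\mathcal A,\end{cases}
\qquad
p^{(\mathcal A,v)}_{\alpha,v'}=\begin{cases}-x_{\alpha,v}^{((\mathcal A\cup\{v'\})\setminus\{v\})},&v'\notin\mathcal A,\\ x^{(\mathcal A)}_{\alpha,v},&v'=v,\\0,&v'\in\mathcal A\setminus\{v\}.\end{cases}
$$
Then
$$\mathbf x_j^{(\mathcal A)}=\bar{\mathbf y}^{(\mathcal A)}+\sum_{v\in\mathcal A}\mathbf p^{(\mathcal A,v)}.\tag{2}$$
For $v'\in\mathcal A$ this is immediate. For $v'\notin\mathcal A$ it is (1) with $\mathcal B=\mathcal A\cup\{v'\}$.

The vector $\mathbf p^{(\mathcal A,v)}$ involves only variables whose address ends in $v$. We may therefore create $\ell$ *correction variables* with address $v$, namely the entries of $\mathbf H_j\mathbf p^{(\mathcal A,v)}$. We also keep all $t$ copies of the variables whose addresses have other lengths. Multiplying (2) by $\mathbf H_j$ shows that each $\mathbf H\mathbf x^{(\mathcal A)}$ is a linear function of the exchange, correction and kept variables. This defines $\mathbf H'$.

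The number of exchange variables is
$$b'N^{j_1}\binom{|\mathcal Q|}{g+1}=t\,b'N^{j_1}\frac{|\mathcal Q|-g}{g+1}\le\frac{t\ell s_j}{g+1},$$
and the number of correction variables is $t\ell g$. Each family is spread evenly over the words of its length, so the new task is uniform. Dividing by $t\ell$ gives the stated sizes.

If $g>|\mathcal Q|$, apply the construction with $|\mathcal Q|$ in place of $g$. There are then no exchange variables, and both bounds still hold. ∎

**Lemma 2** (Repeated halving). *A uniform task of size $s>0$ whose addresses all have length $d$ reduces to a uniform task of size at most $9s^{1/d}$ whose addresses all have length one. If $d$ is a power of two, $9$ may be replaced by $4$.*

*Proof.* Put $a=s^{1/d}$, and call $c_j=s_j/a^j$ the *weight* at length $j$. Initially the only nonzero weight is $c_d=1$.

To *halve* a length $j\ge2$, apply Lemma 1 with
$$j_1=\lceil j/2\rceil,\qquad j_2=\lfloor j/2\rfloor,\qquad g=\lfloor\sqrt{c_j}\,a^{j_2}\rfloor .$$
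Then $s_j/(g+1)\le\sqrt{c_j}\,a^{j_1}$ and $g\le\sqrt{c_j}\,a^{j_2}$. So halving removes weight $c_j$ and creates total weight at most $2\sqrt{c_j}$.

Suppose that all lengths lie in $\{j,j+1\}$ and that the total weight is at most $8$. This holds initially with $j=d$. If $j\ge2$, halve $j$ and then halve $j+1$. All lengths now lie in $\{\lfloor j/2\rfloor,\lfloor j/2\rfloor+1\}$. In terms of the weights before these two steps, the new total weight is at most
$$2\sqrt{c_j}+2\sqrt{c_{j+1}}\le2\sqrt{2(c_j+c_{j+1})}\le8.$$
Repeat until $j=1$, and then halve length $2$. The final weight is at most $c_1+2\sqrt{c_2}\le c_1+c_2+1\le9$, so the final size is at most $9a$.

If $d$ is a power of two, only one length is present at each stage, and $c\le4$ implies $2\sqrt c\le4$. ∎

To approach overhead one, we finish with the coded shuffle of [11], [12]. Linearity removes the need for a second round of communication.

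**Lemma 3** (Shuffle). *A uniform task of size $s$ whose addresses all have length $q$ reduces to a task of size $1+s/q$ whose addresses all have length one.*

*Proof.* Write the variables as $x_{\alpha,w}$, with $\alpha\in[b']$ and address $w\in[N]^q$. Take $t=Nq(q+1)$ copies, indexed by the triples $(n,i,i')$ with $n\in[N]$ and distinct $i,i'\in[q+1]$.

For $z\in[N]^{q+1}$, let $z_{-i}$ be $z$ with its $i$-th letter deleted. For every $\alpha$, $z$ and $i'$, create the variable
$$y_{\alpha,z,i'}=\sum_{i\ne i'}x_{\alpha,z_{-i}}^{(z_i,i,i')}$$
with address $z_{i'}$. This letter occurs in the address of every term.

The variable $x_{\alpha,w}^{(n,i,i')}$ is a term of $y_{\alpha,z,i'}$, where $z$ is obtained by inserting $n$ into $w$ at position $i$. Every other term of that sum has an address containing $z_i=n$. Hence $\mathbf x^{(n,i,i')}=\bar{\mathbf y}+\mathbf p$, where the entries of $\bar{\mathbf y}$ are variables just created and $\mathbf p$ depends only on variables available at sender $n$. Create the $\ell$ entries of $\mathbf H\mathbf p$, with address $n$.

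The new variables determine every $\mathbf H\mathbf x^{(n,i,i')}$ linearly. Their number is $b'N^{q+1}(q+1)+t\ell=t\ell(s/q+1)$. ∎

*Proof of Theorem 2.* Add dummy messages, fixed to zero, until every $d$-subset is chosen exactly $b$ times. Let the single-sender code have block length $t_0$ and encoding matrix $\mathbf H$, with zero columns for the dummy symbols. Then $\mathbf H$ has $rt_0$ rows, and each $d$-subset $\mathcal T$ is responsible for $bt_0$ symbols. It suffices to deliver $\mathbf H\mathbf x$ for several copies of $\mathbf x$, since the receivers can then run the single-sender decoders.

**Step 1: A uniform task.** Draw a uniform word $w\in[N]^d$, and then a uniform $d$-subset $\mathcal T$ that contains its letters. By symmetry, $\mathcal T$ is uniform. Choose $t$ so that every $t\Pr(w\mid\mathcal T)$ is an integer, and take $t$ copies of $\mathbf x$, with $\mathbf H$ acting on each.

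For every symbol belonging to $\mathcal T$, give the address $w$ to $t\Pr(w\mid\mathcal T)$ of its copies. All senders in such an address store that symbol. The number of variables with address $w$ is
$$bt_0t\sum_{\mathcal T}\Pr(w\mid\mathcal T)=bt_0t\binom NdN^{-d}.$$
We have obtained a uniform task of size $s$ with addresses of length $d$.

**Step 2: Proof of (a).** Apply Lemma 2 and broadcast the resulting variables.

**Step 3: Proof of (b).** Let $j=\lfloor d/q\rfloor$, and truncate every address to its first $jq$ letters. The task remains uniform and has the same size. Read each address as a word of length $j$ over the alphabet $[N]^q$, and apply Lemma 2 over this alphabet.

We obtain a uniform task of size at most $9s^{1/j}$ whose addresses are elements $w\in[N]^q$. A variable with address $w$ depends only on original variables whose address contains $w$ as a block. It can therefore be computed by every sender in $w$. Lemma 3 now gives size at most $1+9s^{1/j}/q$.

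**Step 4: Proof of (c).** Let $\mathbb E$ be an extension of $\mathbb F$ with at least $N$ elements. Choose $\mathbf g_1,\dots,\mathbf g_N\in\mathbb E^d$, any $d$ of which are independent. Group $d[\mathbb E:\mathbb F]$ copies of symbol $i$ into a vector $\boldsymbol\xi_i\in\mathbb E^d$.

If symbol $i$ belongs to $\mathcal T$, write $\boldsymbol\xi_i=\sum_{n\in\mathcal T}\phi_{i,n}\mathbf g_n$, and put $\phi_{i,n}=0$ for $n\notin\mathcal T$. Sender $n$ broadcasts $\mathbf y_n=\sum_i\phi_{i,n}\mathbf H(:,i)$. Then $\sum_n\mathbf y_n\mathbf g_n^\top=\sum_i\mathbf H(:,i)\boldsymbol\xi_i^\top$, which is the required output. The rate is $rN/d$. ∎

**Remark 1** (Random placement). Store each message at an independent uniform $d$-subset of senders, and suppose that $K\ge6\binom Nd\ln K$. By the Chernoff bound and a union bound, $b\binom Nd\le2K$ with probability at least $1-1/K$. The bounds of Theorem 2 then hold with $s=2K/r$, for all side-information graphs at once.

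**Remark 2** (Size of the library). If $K\ge(N/d)^d$, spreading the messages as evenly as possible over the $d$-subsets gives $b\binom Nd\le\max\{2K,\binom Nd\}\le e^dK$. The rate is then at most $25r(K/r)^{1/d}$.

A condition of this kind is needed. Every code satisfies $\sum_{n\in\mathcal M(k)}R_n\ge1$ for each $k$. Summing over $k$ shows that the rate is at least $N/d$ under any $d$-admissible placement. For $r=1$, this exceeds $25K^{1/d}$ when $K<(N/(25d))^d$.

### B. Converse

Disjoint unions of cliques already give a matching lower bound.

**Theorem 3.** *Suppose that $|\mathcal M(k)|\le d$ for all $k$ and $|\mathcal M_n|\le\mu K$ for all $n$. For every $r\in[K]$ and $\sigma\in(0,1]$, there is a disjoint union $G$ of at most $r$ cliques such that*
$$\beta(G,\mathcal M)\ \ge\ \frac r{\sigma+(1-\sigma)\mu}\left(1-\frac r{eK\sigma^d}\right).$$

*Proof.* For each $k$, add $d-|\mathcal M(k)|$ auxiliary senders that store only $x_k$ and have rate zero. Now $|\mathcal M(k)|=d$ for all $k$. For a set $\mathcal S$ of senders, put $\mathcal U(\mathcal S)=\{k:\mathcal M(k)\subseteq\mathcal S\}$.

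Label the messages with elements of $[r]$, and let each receiver know the other messages that have the same label as its own. Let $c(\mathcal S)$ be the number of labels that occur in $\mathcal U(\mathcal S)$.

**Step 1: A cut.** Choose $\mathcal I\subseteq\mathcal U(\mathcal S)$ with one message of each of these labels, and fix all messages outside $\mathcal I$. This fixes the broadcasts of the senders outside $\mathcal S$, as well as the side information of the receivers in $\mathcal I$. The broadcasts from $\mathcal S$ must therefore determine all messages in $\mathcal I$. So every code satisfies
$$\sum_{n\in\mathcal S}R_n\ge c(\mathcal S).\tag{3}$$

**Step 2: A random cut.** Let $\mathcal S_0$ contain each sender independently with probability $\sigma$. Let $k$ be uniform in $[K]$ and independent of $\mathcal S_0$, and put $\mathcal S=\mathcal S_0\cup\mathcal M(k)$. Every original sender satisfies
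$$\Pr(n\in\mathcal S)\le\sigma+(1-\sigma)\mu.\tag{4}$$
For a fixed set $\mathcal Z$, summing over $k\in\mathcal U(\mathcal Z)$ gives
$$\Pr(\mathcal S=\mathcal Z)=\frac{|\mathcal U(\mathcal Z)|}{K\sigma^d}\Pr(\mathcal S_0=\mathcal Z).$$
Since $ue^{-u/r}\le r/e$ for all $u\ge0$, it follows that
$$\mathbb E\,e^{-|\mathcal U(\mathcal S)|/r}\le\frac r{eK\sigma^d}.\tag{5}$$

**Step 3: A random graph.** Choose the labels uniformly, independently of each other and of $\mathcal S$. Given $\mathcal S$, the mean of $c(\mathcal S)$ is
$$r\left(1-(1-1/r)^{|\mathcal U(\mathcal S)|}\right)\ge r\left(1-e^{-|\mathcal U(\mathcal S)|/r}\right).$$
By (5), some labeling has $\mathbb E\,c(\mathcal S)\ge r(1-r/(eK\sigma^d))$. Fix this labeling. For any code, take the expectation of (3) and apply (4). ∎

### C. Proofs of Theorem 1 and Corollary 1

A graph of minrank at most $r$ has a binary linear code of rate $r$, padded with zero rows if necessary. For $\mathcal M^{\rm sym}$, the parameter in Theorem 2 is $s=K/r$. Parts (a) and (c) give the upper bound of Theorem 1.

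A disjoint union of at most $r$ cliques has minrank at most $r$. Apply Theorem 3 with $\mu=d/N$ and $\sigma=s^{-1/d}$. Every $d$-admissible placement then satisfies
$$W(\mathcal M,r)\ge\frac{(1-1/e)\,r}{s^{-1/d}+d/N}\ge0.3\,\Phi .$$
This proves Theorem 1.

For the first part of Corollary 1, apply Theorem 2(b) with $q=\lceil18/\delta\rceil$. Then $\lfloor d/q\rfloor\ge\log s$, so the rate is at most $r(1+18/q)\le(1+\delta)r$.

For the second part, take $\sigma=1-4\delta$ and $\eta=1/(es\sigma^d)$. Since $\mu\le1/2$, we have $\sigma+(1-\sigma)\mu\le1-2\delta$. If $\eta<\delta$, Theorem 3 gives
$$W(\mathcal M,r)>r\,\frac{1-\delta}{1-2\delta}>(1+\delta)r,$$
contrary to the assumption. Hence $\eta\ge\delta$, and so $\sigma^{-d}\ge\delta s$. The claim follows because $-\ln(1-4\delta)\le5\delta$ for $0<\delta\le1/12$. ∎

## IV. Hyper-Minrank under Replication

### A. A Lower Bound for Every Placement

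The codes of Theorem 2 use long blocks. We now show that binary scalar linear codes cannot replace them. The next theorem places no limit on the replication.

**Theorem 4.** *Suppose that every sender stores at most $m$ messages, where $m\ge\log N$. For every integer $r\ge4\log(6K)$, there is a graph $G$ with $\operatorname{minrk}_2(G)\le r$ and*
$$\operatorname{hyper-minrank}(G,\mathcal M)\ \ge\ \frac1{400}\min\left\{\frac{rK}m,\ \frac K{\log(K+2)}\right\}.$$

Splitting the library among $\lceil K/m\rceil$ senders, with no replication, gives hyper-minrank at most $r\lceil K/m\rceil$. For $r\le m/\log(K+2)$, the theorem shows that this placement is already optimal in the worst case, up to a constant factor.

In this subsection all matrices are binary, and $h=\lfloor r/2\rfloor$. We say that $G$ *contains* a $K\times K$ matrix if all its off-diagonal ones are arcs of $G$.

**Lemma 4.** *For $r\ge4\log(6K)$, there is a random graph $G$, always of minrank at most $r$, with the following property. If a fixed matrix has at most $h$ ones in each column and $f$ ones off the diagonal, then $G$ contains it with probability at most $2^{-f/2}$.*

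*Proof.* We first find $\mathbf u_1,\dots,\mathbf u_K\in\mathbb F_2^r$ such that, for $0\le w\le h$, any $w+1$ of them have rank at least $1+w/2$.

Choose the vectors independently and uniformly. In a violating set, at least $(w+1)/2$ members lie in the span of the earlier members. Each such event has conditional probability at most $2^{w-r}\le2^{-r/2}$. A violating set thus exists with probability at most
$$\sum_{w\ge0}\left(2K\,2^{-r/4}\right)^{w+1}\le\sum_{w\ge0}3^{-(w+1)}<1.$$
Fix a choice with no violating set.

Now choose each $\mathbf v_j\in\mathbb F_2^r$ independently and uniformly subject to $\mathbf u_j^\top\mathbf v_j=1$. For $k\ne j$, include the arc $k\to j$ when $\mathbf u_k^\top\mathbf v_j=1$. The matrix $(\mathbf u_k^\top\mathbf v_j)$ shows that the minrank is at most $r$.

Suppose that column $j$ of the fixed matrix has $w\le h$ off-diagonal ones. Together with $\mathbf u_j^\top\mathbf v_j=1$, they impose affine conditions of rank at least $1+w/2$ on $\mathbf v_j$. These hold with probability at most $2^{-w/2}$. Multiplying over the columns proves the lemma. ∎

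We also use Edmonds' base packing theorem [23]. It states that a finite family of vectors indexed by $\mathcal Y$ contains $D$ disjoint bases of its span if and only if
$$|\mathcal Y\setminus\mathcal F|\ge D\,(\operatorname{rank}\mathcal Y-\operatorname{rank}\mathcal F)\quad\text{for all }\mathcal F\subseteq\mathcal Y.\tag{6}$$

*Proof of Theorem 4.* Put
$$D=\lceil32\log(K+2)\rceil,\qquad L=\left\lfloor\min\left\{\frac{hK}{128m},\ \frac K{4D}\right\}\right\rfloor .$$
Since $h\ge r/3$ and $D\le33\log(K+2)$, it suffices to find a graph of minrank at most $r$ with no scalar linear code of length at most $L$. This is trivial if $L=0$. We may thus assume that $K\ge4D\ge200$. Note also that $h\ge5$.

Let $G$ be the random graph of Lemma 4. Call an $L\times K$ matrix an *encoder* if each row is supported in some $\mathcal M_n$. Shorter codes are padded with zero rows. The number of encoders is at most $(N2^m)^L\le2^{hK/64}$.

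If an encoder $\mathbf E$ serves $G$, then for every $k$ its row space contains a vector $\mathbf a_k$ with $\mathbf a_k(k)=1$ and support in $\mathcal R(k)\cup\{k\}$ [9, Lemma 2]. From these vectors we will extract one of two kinds of matrix, each unlikely to be contained in $G$.

**Step 1: Traces.** Fix an encoder $\mathbf E$. Ranks of subsets of $[K]$ refer to its columns.

To *prune* a set $\mathcal Y\subseteq[K]$, repeatedly replace it by the first subset $\mathcal F$ that violates (6), in some fixed order, until there is none. The pruned set contains $D$ disjoint bases. We select them by a rule that depends only on $\mathbf E$ and the set.

Given any vectors $\mathbf a_k$ in the row space of $\mathbf E$ with $\mathbf a_k(k)=1$, build a $K\times K$ matrix $\mathbf B$ as follows. Start with $\mathbf B=\mathbf 0$ and $\mathcal Y=[K]$, and prune $\mathcal Y$. For $k=1,\dots,K$, if $k\in\mathcal Y$:

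1. set row $k$ of $\mathbf B$ equal to $\mathbf a_k$ on $\mathcal Y$, and to zero elsewhere;
2. delete from $\mathcal Y$ every column in which $\mathbf B$ now has $h$ ones;
3. prune $\mathcal Y$.

Call any matrix obtained in this way a *trace* of $\mathbf E$. A trace has at most $h$ ones in each column.

Each replacement during pruning deletes fewer than $D$ elements per unit of rank lost. The rank of $\mathcal Y$ starts at no more than $L$ and never increases. Hence pruning deletes at most $DL\le K/4$ elements during the whole procedure.

**Step 2: Heavy traces are unlikely.** Consider the moment when row $k$ is written, and let $w$ be its number of ones. The row is nonzero, and it is determined by its restriction to any one of the $D$ bases in $\mathcal Y$. It therefore has a one in each basis, so $w\ge D$. In some basis it has at most $w/D$ ones.

Record $k$, the positions of these ones, and a separator. The positions identify the basis, since the bases are disjoint. The record has at most $w/D+2\le3w/D$ letters from an alphabet of size $K+1$.

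Given $\mathbf E$ and these records, one can replay the procedure. So $\mathbf E$ has at most $(K+2)^{3f/D}\le2^{f/8}$ traces with $f$ ones. Such a trace has at most $f/D\le f/2$ ones on the diagonal. By Lemma 4, $G$ contains it with probability at most $2^{-f/4}$.

Call a trace *heavy* if $f\ge hK/4$. The probability that $G$ contains a heavy trace of some encoder is at most
$$2^{hK/64}\sum_{f\ge hK/4}2^{-f/8}\le13\cdot2^{-hK/64}<\tfrac12.\tag{7}$$

**Step 3: Matrices with sparse bases are unlikely.** This step and the next follow the method of [21]. Call a $K\times K$ matrix $\mathbf C$ with $f\ge D$ ones *compressible* if:

- it has at most $h$ ones in each column;
- it has at most $f/D$ ones on the diagonal;
- it has a basis of rows and a basis of columns, each containing at most $f/D$ ones.

If these bases have index sets $\mathcal I$ and $\mathcal I'$, then
$$\mathbf C=\mathbf C(:,\mathcal I')\,\mathbf C(\mathcal I,\mathcal I')^{-1}\,\mathbf C(\mathcal I,:).$$
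So $\mathbf C$ is determined by the positions of the ones in the two bases. The number of compressible matrices with $f$ ones is therefore at most $(K^2+1)^{2f/D}\le2^{f/8}$. By Lemma 4, $G$ contains each with probability at most $2^{-f/4}$. The probability that $G$ contains any compressible matrix is at most
$$\sum_{f\ge D}2^{-f/8}\le13\,(K+2)^{-4}<\tfrac12.\tag{8}$$

**Step 4: Every short code produces one of the two.** By (7) and (8), we can fix a graph $G$ that contains no heavy trace and no compressible matrix. Suppose that an encoder serves $G$. Build the trace $\mathbf B$ from its decoding vectors $\mathbf a_k$.

The graph $G$ contains $\mathbf B$, so $\mathbf B$ has fewer than $hK/4$ ones. Fewer than $K/4$ columns were therefore deleted for having $h$ ones, and the final set $\mathcal Y$ has more than $K/2$ elements. The rows of $\mathbf B(\mathcal Y,\mathcal Y)$ are restrictions of the $\mathbf a_k$. This matrix thus has unit diagonal and rank at most $L\le|\mathcal Y|/D$.

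Choose a nonempty $\mathcal J\subseteq\mathcal Y$ that minimizes $\rho=\operatorname{rank}\mathbf B(\mathcal J,\mathcal J)/|\mathcal J|$. Then $\rho\le1/D$. Let $\mathbf C$ agree with $\mathbf B$ on $\mathcal J\times\mathcal J$ and be zero elsewhere.

For $\mathcal F\subseteq\mathcal J$, we have $\operatorname{rank}\mathbf C(:,\mathcal F)\ge\operatorname{rank}\mathbf B(\mathcal F,\mathcal F)\ge\rho|\mathcal F|$. Hence
$$D\big(\operatorname{rank}\mathbf C-\operatorname{rank}\mathbf C(:,\mathcal F)\big)\le D\rho\,|\mathcal J\setminus\mathcal F|\le|\mathcal J\setminus\mathcal F|.$$
By (6), $\mathbf C$ has $D$ disjoint column bases. The same argument gives $D$ disjoint row bases.

Let $f$ be the number of ones in $\mathbf C$. Some column basis and some row basis each contain at most $f/D$ ones. Every row indexed by $\mathcal J$ is nonzero, so it has a one in each of the $D$ column bases. Thus $f\ge D|\mathcal J|$, which shows that $f\ge D$ and that the diagonal has at most $f/D$ ones.

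So $\mathbf C$ is a compressible matrix contained in $G$, a contradiction. ∎

### B. Comparison

Hyper-minrank never exceeds $N\operatorname{minrk}_2(G)$, because the senders can divide the messages among themselves and encode their parts separately. Almost all of this factor can be lost by scalar codes on instances where vector codes lose only a constant.

**Corollary 2.** *For all large $N$, there are an $N$-sender instance $(G,\mathcal M)$ and an integer $r$ such that*
$$\operatorname{minrk}_2(G)\le r,\qquad\beta(G,\mathcal M)\le18r,\qquad\operatorname{hyper-minrank}(G,\mathcal M)=\Omega\!\left(\frac{rN}{\log^3N}\right).$$

*Proof.* Take $d=\lceil\log N\rceil$, $K=\binom Nd$, the symmetric placement, and $r=m=dK/N=\binom{N-1}{d-1}$. Since $\log K\le d\log N$, the hypotheses of Theorem 4 hold for large $N$. That theorem gives a graph with hyper-minrank $\Omega(K/\log K)=\Omega(rN/\log^3N)$. Since $(K/r)^{1/d}\le2$, Theorem 2(a) gives rate at most $18r$. ∎

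The clique-cover bound of [9, Theorem 2], in which every clique must be stored at one sender, also misses the gain from replication. Take a $d$-admissible placement, put $s=K/r$, and label the messages at random as in Theorem 3. Each message shares a sender with at most $d^2K/N$ others. For some labeling, all but a fraction $d^2s/N$ of the messages therefore share no sender with another message of their clique.

Every such clique cover then needs at least $K(1-d^2s/N)$ transmissions. For fixed $d$ and $s$ and growing $N$, its rate approaches that of uncoded transmission. Under the symmetric placement, Theorem 2 gives rate at most $9K/s^{1-1/d}$ on the same graph.

## V. Conclusions

For large libraries and long messages, distributing a linear index code of rate $r$ with replication $d$ costs a factor of order $\min\{N/d,(K/r)^{1/d}\}$ in the worst case. The symmetric placement attains this order for all side information, and neither another admissible placement nor a nonlinear code improves it. In the range of Theorem 4, replication lowers the worst-case hyper-minrank by at most a logarithmic factor. A placement chosen to minimize hyper-minrank can therefore overlook most of the value of replication.

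*Potential applications.* Theorem 2 delivers an arbitrary linear map. It applies unchanged to multicast demands, coded side information, and distributed linearly separable computation without stragglers. In the last problem, suppose that every $r$ columns of the $r\times K$ demand matrix are independent. Then (3) holds with $\min\{r,|\mathcal U(\mathcal S)|\}$ in place of $c(\mathcal S)$. This is at least $r(1-e^{-|\mathcal U(\mathcal S)|/r})$, so both bounds of Theorem 1 hold for each such demand matrix.

*Future directions.* The following questions remain open here.

- What is the exact constant in Theorem 1, even for $d=2$?
- Our block lengths are very large, and Theorem 4 excludes only binary block length one. What block length is needed?
- What is the optimal worst-case rate when $K$ is much smaller than $(N/d)^d$?
- Does Theorem 2 remain true when $r$ is the rate of a nonlinear single-sender code?

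## Appendix: Illustrative Example

Arrange nine messages $x_{uv}$, $u,v\in\mathbb Z_3$, in a grid. Three senders store the rows and three store the columns, so $N=6$ and $d=2$. The side-information graph consists of the three cliques $\mathcal C_c=\{(u,v):u+v=c\}$, and its minrank is $3$.

No sender stores two messages of one clique, so clique covering needs nine transmissions. The bound $rN/d$ also equals nine.

We apply the construction of Lemma 1 with $g=1$. Each message has three bits $x_{uv}^{(a)}$, $a\in\mathbb Z_3$. For each of the three pairs $\{v,a\}$, row sender $u$ broadcasts
$$y_{u,\{v,a\}}=x_{uv}^{(a)}+x_{ua}^{(v)}.$$
For each clique $\mathcal C_c$, column sender $a$ broadcasts
$$p_{a,c}=\sum_{(u,v)\in\mathcal C_c}x_{ua}^{(v)}.$$
Every receiver can now compute
$$p_{a,c}+\sum_{(u,v)\in\mathcal C_c,\ v\ne a}y_{u,\{v,a\}}=\sum_{(u,v)\in\mathcal C_c}x_{uv}^{(a)}.$$
This is bit $a$ of the sum of the messages in $\mathcal C_c$, and each receiver of that clique decodes by removing its side information. The code sends $18$ bits for messages of $3$ bits, so its rate is $6$.
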